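\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{Solving Rectangular Robust Markov Decision Processes\\ with Nearly Quadratically Many Bellman Updates}
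\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a general uncertainty set, a robust Bellman update requires solving an optimization problem at every state. We study how many such updates are needed to solve a rectangular robust Markov decision process (MDP) with $S$ states and horizon $H$. Value iteration needs a number proportional to $H$. Recent fixed-point methods replace $H$ by $\log H$, but they either spend exponential time choosing the updates or use a number of updates that is a high power of $S$. For every fixed $\delta>0$, we give a deterministic algorithm that finds an $\epsilon$-optimal policy with $\tilde O(S^{2+\delta}\log(H/\epsilon))$ updates and quasi-polynomial additional computation. It applies to every compact $s$-rectangular uncertainty set and reads only the sign of the Bellman residual at each state. It remains correct when an $\Omega(S^{-\delta})$ fraction of the updates is arbitrarily wrong. We also show that deterministic algorithms need $\Omega(S\log(H/S)/\log S)$ updates at long horizons, so our count is within a factor $\tilde O(S^{1+\delta})$ of the best possible at constant accuracy. The upper bound extends to all contractions in the maximum norm.
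\end{abstract}

\section{Introduction}

A robust MDP asks for a policy whose return is as large as possible under the least favorable model in an uncertainty set \cite{iyengar,nilim}. When that set is rectangular, the optimal value is the fixed point of a robust Bellman operator, which contracts the maximum norm by the discount factor $\gamma$ \cite{wiesemann}. The cost of planning then has two factors: the cost of one robust update, and the number of updates.

Much of the literature addresses the first factor. Kumar, Derman, Geist, Levy and Mannor \cite{kumar} showed that for $\ell_p$-balls the worst kernel differs from the nominal one by a rank-one matrix. This makes robust Q-values and robust policy gradients as cheap as ordinary ones. They ask how far such efficiency extends to other uncertainty sets. For a general set no closed form is available, and every update calls an optimization routine at every state. The number of updates is then the natural quantity to minimize.

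For value iteration this number is proportional to the horizon $H=1/(1-\gamma)$. The same holds for policy gradient methods whose critic runs the Bellman recursion. It is now known that a logarithmic dependence on $H$ is possible. Chen, Li and Yannakakis \cite{cly} approximate the fixed point of any maximum-norm contraction with $O(S\log(H/\epsilon))$ evaluations, but take exponential time to choose them. The extremal-prices method of OpenAI \cite{openai} runs in polynomial time, but its number of evaluations is a high power of $S$. This leaves the question of whether a small number of updates can be chosen without exponential search.

In this work, we show that it can. Our algorithm uses $\tilde O(S^{2+\delta}\log(H/\epsilon))$ updates, and its remaining computation is quasi-polynomial in $S$ and $\log(H/\epsilon)$. It never searches over whole value functions. It searches over the values of polylogarithmically many states at a time, and describes those values by short sums of numbers that it has already proposed. Such a description is inadequate only when a new proposal approximates the difference of two optimal values much better than any earlier sum did. The main step of the analysis shows that this happens rarely.

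Our contributions are the following: \textit{(i)} we prove the nearly quadratic bound for all compact $s$-rectangular uncertainty sets; \textit{(ii)} we show that one bit per state from each update suffices, and that an $\Omega(S^{-\delta})$ fraction of the updates may be corrupted; \textit{(iii)} we prove that the product $S\log H$ is unavoidable at long horizons, up to a factor $\log S$. We do not obtain polynomial running time. The improvement over \cite{openai} is in the number of updates, and the improvement over \cite{cly} is in the computation between them.

\section{Related work}

Robust policy gradient and mirror descent methods \cite{kumar,li,wang} and robust policy iteration \cite{ho} have guarantees that are polynomial in $H$. The methods that are logarithmic in $H$ come from the study of contractions, and Table~\ref{tab} summarizes them. The algorithm of \cite{cly} queries a balanced point of the set of all remaining candidate solutions. Later work reduced the running time at the price of superpolynomially many queries \cite{clyq,fh,sf}; see also \cite{clyd}. Polynomial time was reached in \cite{openai}, explained in \cite{fearnley}, and applied to robust MDPs in \cite{suilen}. In the version presented in \cite{asadi}, the recursion of that method has depth more than $10\log_2S$, so even two probes per call would give $S^{10}$ queries. The explicit operation count derived from it for mean-payoff games on $n$ vertices is of order $n^{175}$ \cite{explicit}.

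The outline of our algorithm is that of \cite{openai}, as described in \cite{asadi}. Weighted experts guess some coordinates of the solution, a proposal minimizes their convex loss, a recursive call scores them, and calls return medians. The use of boosting \cite{freund} for this problem appears in \cite{sf}. Short codes for the guessed numbers, and the rounding of gaps between values, appear in \cite{asadi}.

We depart from these works in three ways. Our experts guess polylogarithmically many coordinates instead of two, which shortens the recursion to depth $O(\log S/\log\log S)$. They are discarded after each call, and the only memory is a record of earlier proposals. Finally, we bound the failures of that memory by the girth argument used for greedy spanners \cite{althofer}, applied to random samples shared by all calls. The reweighting and sampling are in the spirit of Clarkson \cite{clarkson}.

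Oracle lower bounds for general $\ell_p$ contractions are studied in \cite{lowerlp}. Our lower bound is for robust Bellman operators, and uses the resisting-oracle method of \cite{ny}.

\begin{table}[h]
\caption{Cost of approximating the optimal robust value, where $L=\Theta(\log(2H/\epsilon))$. The notation $\tilde O$ hides a power of $\log(SL)$ that depends on $\delta$.}
\label{tab}
\centering
\begin{tabular}{lll}
\toprule
\textsc{Robust updates} & \textsc{Other computation} & \textsc{Reference}\\
\midrule
$O(HL)$ & $O(SHL)$ & Value iteration \cite{iyengar,nilim}\\
$O(SL)$ & exponential in $SL$ & \cite{cly}\\
$L^{O(\sqrt S\log S)}$ & $L^{O(\sqrt S\log S)}$ & \cite{fh}\\
$L^{O(\log^2S)}$ & quasi-polynomial & \cite{sf}\\
polynomial of high degree & polynomial & \cite{openai}\\
$\tilde O(S^{2+\delta}L)$ & quasi-polynomial & \textbf{This work}\\
\midrule
$\Omega(S\log(H/S)/\log S)$ & unrestricted & \textbf{This work} (lower bound)\\
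\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}

\textbf{Notation:} The state space is $\St=\{1,\dots,S\}$, and $\norm{\cdot}$ is the maximum norm. Inequalities between vectors hold coordinatewise, and $\one$ is the all-ones vector. We use the \emph{signed states} $V=\{0,\pm1,\dots,\pm S\}$, and extend $x\in\R^{\St}$ to $V$ by $x_0=0$ and $x_{-i}=-x_i$. The coordinatewise median of an odd number of vectors is written $\med$. If more than half of some numbers lie in an interval, then so does their median.

\subsection{Robust Markov Decision Processes}

Let $\A$ be a finite action set, let $\gamma\in[0,1)$, and put $H=1/(1-\gamma)$. An $s$-rectangular uncertainty set is a product $\Uc=\times_s\Uc_s$. Each $\Uc_s$ is a nonempty compact set of pairs $(P(\cdot|s,\cdot),R(s,\cdot))$ of transition rows and rewards, with $\abs{R}\le1$. The set is $(s,a)$-rectangular if each $\Uc_s$ is in turn a product over actions. For a stationary randomized policy $\pi$, define
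\[
(T^\pi v)(s)=\min_{(P,R)\in\Uc_s}\sum_a\pi_s(a)\Big[R(s,a)+\gamma\sum_{s'}P(s'|s,a)v(s')\Big],
\qquad (Tv)(s)=\max_{\pi_s}(T^\pi v)(s).
\]
Both operators are monotone $\gamma$-contractions, and adding $c\one$ to their argument adds $\gamma c\one$ to their value. The fixed point $v^\pi$ of $T^\pi$ is the robust value of $\pi$. The fixed point of $T$ is $v^*=\max_\pi v^\pi$, the maximum being over stationary policies \cite{wiesemann}. We have $\norm{v^*}\le H$. A policy is \emph{$\epsilon$-optimal} if $v^\pi\ge v^*-\epsilon\one$. A \emph{robust update} is one evaluation of $T$.

\subsection{Sign Queries}

Fix $\epsilon\in(0,1]$ and set
\[
g=\frac{\epsilon}{10H^2},\qquad \tau_0=\lceil3H\rceil,\qquad M=\lceil H/g\rceil,\qquad L=\lceil\log_2(2M)\rceil .
\]
A \emph{sign query} at $v$ returns a vector $\sigma(v)\in\{-1,1\}^{\St}$ that agrees with the sign of $(Tv)(s)-v(s)$ wherever that number exceeds $g$ in absolute value. It tells us at which states some action distribution has positive robust advantage over $v$. One robust update of accuracy $g$ answers it.

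Let $b\in\Z^{\St}$ be a nearest integer vector to $v^*/g$, so that $\norm b\le M$. For $y\in\R^{\St}$, put $F(y)=y+\sigma(gy)$.

\begin{proposition}\label{prop:sign}
For every $y\in\R^{\St}$,
\begin{equation}\label{eq:improve}
\norm{b-F(y)}<\max\{\norm{b-y},\tau_0\}.
\end{equation}
If $\norm{b-x}<\tau_0$ and $v=gx$, then $\norm{v-v^*}\le\epsilon$, and every policy with $T^\pi v\ge Tv-g\one$ is $\epsilon$-optimal.
\end{proposition}

It remains to find a point within $\tau_0$ of the unknown vector $b$. We use no property of $F$ other than \eqref{eq:improve}.

\section{Towards the algorithm: Learning a few states at a time}

This section gives four ingredients. Sec.~\ref{sec:guess} learns from any finite family of guesses about $k$ signed states. Sec.~\ref{sec:short} constructs a small family that contains a substitute for the true guess, unless a proposal is a surprise. Sec.~\ref{sec:surprise} bounds the number of surprises within a set of states, and Sec.~\ref{sec:sample} shows that only small sets need to be considered. All proofs are in the appendix.

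\subsection{Guesses and Proposals}\label{sec:guess}

A \emph{guess} is a list $h=((u_1,c_1),\dots,(u_k,c_k))$ with $u_l\in V\setminus\{0\}$ and real $c_l\le2M$. It requests a point $p$ with $p_{u_l}\ge c_l$ for all $l$. Its \emph{gap} at $p$ is
\[
\gap_h(p)=\max_{1\le l\le k}(c_l-p_{u_l}),
\]
and the signed states $u_l$ that attain this maximum are its \emph{leaders}.

Given a nonempty finite family $\Gc$ of guesses, the \emph{learner} starts with weights $W_h=1$ and repeats the following round.
\begin{enumerate}
\item It proposes a minimizer $p\in[-2M,2M]^{\St}$ of $\sum_{h\in\Gc}W_h\max\{\gap_h(p),0\}$.
\item It receives a reply $x\in\R^{\St}$. A guess \emph{loses} if its gap is nonnegative and some leader $u$ has $x_u\le p_u$. It \emph{wins} if its gap is positive and it does not lose.
\item It multiplies the weights of winners by $3/2$ and those of losers by $1/2$.
\end{enumerate}

\begin{lemma}\label{lem:learn}
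For every sequence of replies and every $h\in\Gc$,
\[
\#\{\text{wins of }h\}\le2\,\#\{\text{losses of }h\}+3\ln\abs{\Gc}.
\]
\end{lemma}

In particular, a guess that rarely loses has its request met in most rounds.

\subsection{Short Descriptions}\label{sec:short}

Listing all integer guesses would make $\ln\abs{\Gc}$ of order $kL$, and a recursion would pay the factor $L$ at every level. We describe numbers by reference to earlier proposals instead.

A \emph{record} is a finite set $\Cc\subset\R$ with $0\in\Cc=-\Cc$. Put $r=\lceil\log_2(2S+1)\rceil$, and let $\Cc^+$ be the set of sums of $4r$ elements of $\Cc$, with repetition allowed. The \emph{dictionary} of the record is
\[
\Dc(\Cc)=\big\{\lfloor z\rfloor+m2^j:\ z\in\Cc^+,\ m,j\in\Z,\ \abs m\le16kr,\ 0\le j\le L\big\}.
\]
For $a\in\R$, let $\Gc(\Cc,a)$ consist of the guesses with the following property: with $c_0=a$, every $l\ge1$ has some $l'<l$ such that $c_l-c_{l'}\in\Dc(\Cc)$.

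For the analysis, we measure how well the record approximates a difference of two coordinates of $b$ by
\[
\varrho_{\Cc}(u,u')=\min_{z\in\Cc^+}\abs{b_u-b_{u'}-z},\qquad u,u'\in V .
\]
This quantity is symmetric, vanishes when $u=u'$, and is at most $2M$.

\begin{definition}
A triple $(u,u',z)\in V\times V\times\R$ is a \emph{surprise} for $\Cc$ if
\[
\max\{1,\abs{b_u-b_{u'}-z}\}\le\frac{\varrho_{\Cc}(u,u')}{8r}.
\]
\end{definition}

\begin{lemma}\label{lem:short}
Let $u_0\in V$ and $a\in\R$ satisfy $\tau:=b_{u_0}-a\ge0$. Let $u_1,\dots,u_k\in V\setminus\{0\}$, and let $h^*$ be the guess $((u_l,b_{u_l}-\tau))_{l=1}^k$. For every record $\Cc$ there is $h\in\Gc(\Cc,a)$ with the following property.

Given $p\in\R^{\St}$, put $q_0=a$ and $q_l=p_{u_l}$ for $l\ge1$. If no triple $(u_l,u_{l'},q_l-q_{l'})$ with $0\le l,l'\le k$ is a surprise for $\Cc$, then $h$ and $h^*$ have the same leaders at $p$, and their gaps at $p$ have the same sign.
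\end{lemma}

Here the sign of $0$ is $0$. The numbers in $h$ need not be close to those in $h^*$. The lemma preserves only the comparisons that determine wins and losses.

\subsection{Counting Surprises}\label{sec:surprise}

A surprise improves the record by a definite factor for one pair of signed states. This alone would allow $O(L)$ surprises for every pair. The use of sums in $\Cc^+$ lets an improvement spread to other pairs, and gives a bound that is linear in the number of states involved.

\begin{lemma}\label{lem:surprise}
Let $Y\subseteq V$, and let $\Cc_1\subseteq\dots\subseteq\Cc_{J+1}$ be records. For each $j\le J$, suppose that $(u_j,u'_j,z_j)$ is a surprise for $\Cc_j$, that $u_j,u_j'\in Y$, and that $z_j$ is a difference of two elements of $\Cc_{j+1}$. Then $J\le2(L+1)\abs Y$.
\end{lemma}

\subsection{Shared Samples}\label{sec:sample}

Let $\rho\ge2$, $\lambda\ge1$ and $D\ge1$ be integers. A \emph{task of depth $d$}, for $0\le d<D$, consists of a probability distribution $w$ on $\St$ with $w_i\le\rho^d/S$ for all $i$, together with a nonempty list of vectors in $\R^{\St}$.

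\begin{lemma}\label{lem:sample}
Consider a collection of tasks whose lists have total length $J$, where $2J+D<e^\lambda$. There are sets $X_0\subseteq\dots\subseteq X_{D-1}\subseteq\St$ with $\abs{X_d}<3\lambda\rho^{d+1}$ such that the following holds. Every task of depth $d$ has a nonempty \emph{sample} $I\subseteq X_d$ with $\abs I<3\lambda\rho$ and
\begin{equation}\label{eq:net}
w\Big(\Big\{i:\ z_i>\max_{j\in I}z_j\Big\}\Big)\le\frac1\rho\qquad\text{for every vector $z$ in its list.}
\end{equation}
\end{lemma}

The samples appear only in the analysis. Since all samples of one depth lie in the same set $X_d$, Lemma~\ref{lem:surprise} applies to all of them together.

\section{Robust Planning with Few Updates}

We now combine the four lemmas.

\begin{theorem}\label{thm:main}
Fix $\delta\in(0,1]$. For every compact $s$-rectangular uncertainty set and every $\epsilon\in(0,1]$, Algorithm~\ref{alg} returns a vector within $\epsilon$ of $v^*$ and an $\epsilon$-optimal policy. It makes
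\[
O_\delta\Big(S^{2+\delta}\,L\,\log^{O(1/\delta)}(2SL)\Big),\qquad L=\Theta(\log(2H/\epsilon)),
\]
sign queries and one final greedy step. Its other computation takes $\exp\big(O_\delta(\log^{O(1/\delta)}(2SL))\big)$ operations. The guarantee still holds if at most a fraction $S^{-\delta}/576$ of the sign queries receive arbitrary sign vectors as answers.
\end{theorem}

The parameters are as follows. For a positive integer $\lambda$, put
\begin{equation}\label{eq:param}
\rho=4\big\lceil(2000\,r\lambda^2)^{2/\delta}\big\rceil,\qquad k=6\lambda\rho,\qquad N=72rk\lambda+1,\qquad K=16(L+1)k+1,
\end{equation}
and let $D$ be the least odd positive integer with $(\rho/4)^D>S^2$. We take the least $\lambda$ such that
\begin{equation}\label{eq:lambda}
e^\lambda\ge8KN^D(1+SD).
\end{equation}
Appendix~\ref{app:param} shows that $\lambda=O_\delta(\log(2SL))$.

\begin{algorithm}
\caption{Planning with a record of proposals}\label{alg}
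\begin{algorithmic}[1]
\State Initialize the global record $\Cc\gets\{0,\tau_0,-\tau_0\}$
\State Call \textsc{Vote} $K$ times with an empty history, and let $x$ be the median of the results
\State \Return $v=gx$ and a policy $\pi$ with $T^\pi v\ge Tv-g\one$
\Statex
\Procedure{Vote}{$p^1,\dots,p^d$}
\If{$d=D$}
\State \Return $F(\med(p^1,\dots,p^D))$ \Comment{One sign query}
\EndIf
\State $\Gc\gets$ the union of $\Gc(\Cc,a)$ over $a\in\{-\tau_0\}\cup\{\pm p^j_i:\ j\le d,\ i\in\St\}$
\State Start a new learner on $\Gc$ \Comment{$\Gc$ stays fixed during this call}
\For{$t=1,\dots,N$}
\State Take the learner's proposal $p$, and add all numbers $\pm p_i$ to $\Cc$
\State $x^t\gets$ \Call{Vote}{$p^1,\dots,p^d,p$}
\State Give the reply $x^t$ to the learner
\EndFor
\State \Return $\med(x^1,\dots,x^N)$
\EndProcedure
\end{algorithmic}
\end{algorithm}

The proof assigns to each call a threshold $\tau$, unknown to the algorithm. The call succeeds if its output is at distance less than $\tau$ from $b$. Each state receives a weight, which is multiplied by $\rho$ for every point of the history that errs there by more than $\tau$. We take a sample $I$ for these weights, and follow the true guess that requests error at most $\tau$ on $I$.

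If a proposal meets this request, its recursive call inherits $\tau$, and a successful reply is already good enough. Otherwise the threshold of the recursive call is raised to the largest error on $I$. A successful reply then improves on the proposal at every leader, so the true guess wins. By Lemmas~\ref{lem:learn} and~\ref{lem:short}, this happens in a minority of rounds, unless there is a surprise or many recursive calls fail.

In both cases the total weight at most doubles from a call to its child. At depth $D$, no state can therefore have erred in half of the history. The median of the history meets the threshold at every state, and one sign query makes the inequality strict.

\subsection{Complexity Analysis}

The algorithm makes $KN^D$ queries. The depth $D$ is about $2\log S/\log\rho$, and $N$ exceeds $\rho$ by a factor $O_\delta(\log^3(2SL))$. Taking $\rho$ to be a large power of that factor gives the exponent $2+\delta$.

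The precision enters linearly through $K$. At depth $d$ there are $KN^d$ calls, and at most $2(L+1)k\rho^d$ of them meet a surprise. Thus $K=O(Lk)$ top-level calls absorb the surprises at all depths. Each proposal is found by a linear program with one auxiliary variable per guess, and the number of guesses is the only superpolynomial quantity.

\textbf{Other contractions.} The proof of \eqref{eq:improve} uses only that $T$ is a $\gamma$-contraction of $(\R^S,\norm\cdot)$ whose fixed point has norm at most $H$. After rescaling, the bound for approximating the fixed point therefore holds for every such contraction of a cube, extended to $\R^S$ by clipping its argument. This includes discounted stochastic games and robust MDPs with infinite action sets.

\section{A Lower Bound}

The dependence on $S$ and on $\log H$ is necessarily multiplicative, even when updates are exact and computation is free.

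\begin{theorem}\label{thm:lower}
Let $S\ge16$ be even and let $H>24S$. Consider a deterministic algorithm that accesses the model only through exact robust updates. Suppose that it returns a vector within $1$ of $v^*$ for every $(s,a)$-rectangular robust MDP with $S$ states, horizon $H$, finitely many actions and polytopic uncertainty. Then, on some instance, it makes at least
\[
\frac{S\,\ln\big(H/(24S)\big)}{4\ln(2S)}
\]
updates.
\end{theorem}

The proof hides a sequence of signs of slowly decreasing size, assigned to the states in cyclic order. An adversary can answer each update while fixing only one more sign. The number of actions in the resulting instances is finite but may be large.

\section{Discussion}

Every rectangular robust MDP can be solved with a number of robust updates that is nearly quadratic in the number of states and nearly logarithmic in the horizon, and these updates can be chosen in quasi-polynomial time. No closed form for the worst kernel is needed. The result is theoretical, and the algorithm is not practical in its present form.

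Two gaps remain. The factor $S^{1+\delta}$ between our bounds comes mainly from the majority vote: a state may err at about $\log S/\log\rho$ levels, and as many further levels are needed to outvote those errors. The quasi-polynomial time comes from listing the guesses. We do not know whether a polynomial-time algorithm can achieve the same number of updates.

\appendix

\section{Sign Queries}

\subsection{Proof of Proposition~\ref{prop:sign}}

Let $m=\max\{\norm{b-y},\tau_0\}$ and $z=T(gy)/g$. We have $(1-\gamma)m\ge3$ and $\norm{b-v^*/g}\le1/2$. Contraction gives
\[
\norm{z-b}\le\gamma\big(m+\tfrac12\big)+\tfrac12<m-2 .
\]
Suppose $\abs{b_i-y_i}\ge m-1$. Then $z_i-y_i$ has the sign of $b_i-y_i$ and absolute value greater than $1$, so the query returns that sign. Since $m\ge3$, we get $\abs{b_i-F(y)_i}=\abs{b_i-y_i}-1<m$. At every other state, $\abs{b_i-F(y)_i}<(m-1)+1$. This proves \eqref{eq:improve}.

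If $\norm{b-x}<\tau_0$, then $\zeta:=\norm{v-v^*}\le g(\tau_0+\frac12)\le\frac92gH\le\epsilon$. For a policy as in the statement,
\[
T^\pi v^*\ge T^\pi v-\zeta\one\ge Tv-(\zeta+g)\one\ge v^*-(2\zeta+g)\one .
\]
Iterating $T^\pi$ gives $v^\pi\ge v^*-(2\zeta+g)H\one$, and $(2\zeta+g)H\le10gH^2=\epsilon$. \qed

\section{Learning a Few States at a Time}

\subsection{Proof of Lemma~\ref{lem:learn}}

Let $\phi_h(p)=\max\{\gap_h(p),0\}$. Clip a point $p$ to $[-2M,2M]^{\St}$. A signed coordinate $p_u$ decreases only if it ends at $2M$, and then $c-p_u\le0$ for every $c\le2M$. So clipping does not increase $\phi_h$, and the proposal minimizes $\sum_hW_h\phi_h$ over all of $\R^{\St}$. Hence there are vectors $\nu_h\in-\partial\phi_h(p)$ with $\sum_hW_h\nu_h=0$.

Let $\mathbf e_u$ be the signed unit vector with $\langle\mathbf e_u,x\rangle=x_u$. If the gap of $h$ is positive, $\nu_h$ is a convex combination of the vectors $\mathbf e_u$ of its leaders. If the gap is zero, it is a convex combination of these vectors and $0$. If the gap is negative, $\nu_h=0$.

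Put $\chi=\sign(x-p)\in\{-1,0,1\}^{\St}$. Then $\langle\nu_h,\chi\rangle$ equals $1$ for a winner, is at least $-1$ for a loser, and is nonnegative otherwise. Since $\sum_hW_h\langle\nu_h,\chi\rangle=0$, the winners weigh at most as much as the losers. The total weight therefore never increases, and
\[
(3/2)^{\#\text{wins}}(1/2)^{\#\text{losses}}\le\abs\Gc .
\]
Take logarithms, and use $\ln2\le2\ln(3/2)$ and $\ln(3/2)\ge1/3$. \qed

\subsection{Proof of Lemma~\ref{lem:short}}

\textbf{One difference.} Write $B=16kr$. Fix $u,u'\in V$ and put $\varrho=\varrho_\Cc(u,u')$. We claim that $\Dc(\Cc)$ contains a number within $2\varrho/B$ of $b_u-b_{u'}$, and contains $b_u-b_{u'}$ itself if $\varrho+1\le B$.

Choose $z\in\Cc^+$ attaining $\varrho$. The integer $y=b_u-b_{u'}-\lfloor z\rfloor$ satisfies $\abs y\le\varrho+1$. If $\varrho+1\le B$, take $m=y$ and $j=0$. Otherwise let $j\ge1$ be least with $B2^j\ge\varrho+1$. We have $j\le L$ because $\varrho\le2M\le2^L$. A multiple $m2^j$ nearest to $y$ has $\abs m\le B$, and its distance from $y$ is at most $2^{j-1}<(\varrho+1)/B\le2\varrho/B$.

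\textbf{All differences.} Give the edge $\{l,l'\}$ of the complete graph on $\{0,\dots,k\}$ the length $\varrho_{ll'}=\varrho_\Cc(u_l,u_{l'})$. Take a minimum spanning tree rooted at $0$, and relabel $1,\dots,k$ so that parents precede children. Put $c_0=a$. If $l$ has parent $l'$, let $c_l-c_{l'}$ be the approximation of $b_{u_l}-b_{u_{l'}}$ given by the claim.

For any $l,l'$, the tree path between them has at most $k$ edges. By minimality of the tree, each has length at most $\varrho_{ll'}$. Therefore
\begin{equation}\label{eq:err}
\abs{(c_l-c_{l'})-(b_{u_l}-b_{u_{l'}})}\le\frac{2k\varrho_{ll'}}{B}=\frac{\varrho_{ll'}}{8r},
\end{equation}
and the left side is zero if $\varrho_{ll'}<8r$. Taking $l'=0$ gives $c_l\le b_{u_l}-\tau+M\le2M$. So $h=((u_l,c_l))_{l=1}^k$ belongs to $\Gc(\Cc,a)$.

\textbf{Comparisons.} Put $c_l^*=b_{u_l}-\tau$ for $0\le l\le k$, so that $c_0^*=a$. Let $p$ be as in the statement. For a pair $l,l'$, set
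\[
\Delta=(c_l^*-q_l)-(c_{l'}^*-q_{l'})=b_{u_l}-b_{u_{l'}}-(q_l-q_{l'}).
\]
As there is no surprise, either $\varrho_{ll'}<8r$ or $\abs\Delta>\varrho_{ll'}/(8r)$. In both cases \eqref{eq:err} shows that $(c_l-q_l)-(c_{l'}-q_{l'})$ has the sign of $\Delta$. The comparisons with $l,l'\ge1$ determine the leaders. Those with $l'=0$ determine the sign of the gap, since $c_0-q_0=c_0^*-q_0=0$. \qed

\subsection{Proof of Lemma~\ref{lem:surprise}}

Let $\Delta_j=\max\{1,\abs{b_{u_j}-b_{u'_j}-z_j}\}$. Give the $j$th surprise the \emph{scale} $\lceil\log_2\Delta_j\rceil\in\{0,\dots,L\}$. Fix a scale $s$, and form a multigraph on $Y$ with one edge $\{u_j,u'_j\}$ for each surprise of that scale. It has no loops, because a surprise has $\varrho_{\Cc_j}(u_j,u_j')>0$.

Suppose it has a cycle of length at most $2r$, counting parallel edges as a cycle of length two. Let $j$ be the last surprise on the cycle. The other edges form a path from $u_j$ to $u'_j$. Add their numbers $z_{j'}$, with the signs given by the direction of the path. The sum lies in $\Cc_j^+$, and it approximates $b_{u_j}-b_{u'_j}$ within $2r\cdot2^s$. Hence
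\[
\varrho_{\Cc_j}(u_j,u'_j)\le2r\cdot2^s<4r\Delta_j\le\tfrac12\varrho_{\Cc_j}(u_j,u'_j),
\]
which is impossible.

Now suppose the graph has more than $2\abs Y$ edges. Repeatedly deleting vertices of degree at most two leaves a nonempty subgraph of minimum degree at least three. From any of its vertices there are at least $3\cdot2^{r-1}$ non-backtracking walks of length $r$. Their endpoints are distinct, as there is no cycle of length at most $2r$. This contradicts $\abs Y\le2S+1\le2^r$. Summing over the $L+1$ scales proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:sample}}

Draw $\xi_1,\dots,\xi_S$ independently and uniformly from $[0,1]$. Put
\[
X_d=\{i:\xi_i\le\lambda\rho^{d+1}/S\},\qquad I=\{i:\xi_i\le\lambda\rho w_i\}\quad\text{for a task with distribution $w$.}
\]
The sets $X_d$ are nested, and $I\subseteq X_d$ for a task of depth $d$.

A sum of independent Bernoulli variables with mean at most $\mu$ reaches $3\mu$ with probability at most $e^{(e-1)\mu-3\mu}\le e^{-\mu}$. So each size bound fails with probability at most $e^{-\lambda}$.

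For a vector $z$ in the list of a task, let $\theta$ be the largest number with $w(\{i:z_i\ge\theta\})\ge1/\rho$. Then $w(\{i:z_i>\theta\})<1/\rho$. If $I$ meets $\{i:z_i\ge\theta\}$, it is nonempty and satisfies \eqref{eq:net} for $z$. The probability that it misses this set is
\[
\prod_{i:\,z_i\ge\theta}\max\{0,1-\lambda\rho w_i\}\le e^{-\lambda}.
\]
There are at most $2J+D<e^\lambda$ bad events in all, so some choice of $\xi$ avoids them. \qed

\section{Robust Planning}

\subsection{Parameters and Running Time}\label{app:param}

By \eqref{eq:param}, $N\le433\,r\lambda^2\rho\le(\rho/4)^{1+\delta/2}$. By the choice of $D$, $(\rho/4)^{D-2}\le S^2$. Also $12\le(\rho/4)^{\delta/2}$. Thus
\begin{equation}\label{eq:ND}
N^D\le(S\rho)^{2+\delta},\qquad 12^D\le144\,S^\delta .
\end{equation}
The right side of \eqref{eq:lambda} is therefore at most $O_\delta(L(S\lambda)^{O(1/\delta)})$. So $\lambda$ exists and is $O_\delta(\log(2SL))$. It follows that $\rho$, $k$ and $N$ are $O_\delta(\log^{O(1/\delta)}(2SL))$, and that the number $KN^D$ of queries is as stated in Theorem~\ref{thm:main}.

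The algorithm makes at most $2KN^D$ proposals. By \eqref{eq:lambda}, each of the following numbers is at most $e^\lambda$: the size of the record, the number of choices of $a$ in a call, $32kr+1$, and $2Sk(L+1)$. Here we use $2\le r\le2S$. A guess is specified by $a$ and, for each of its $k$ entries, a signed state, an earlier index and a dictionary element. Since $\abs{\Dc(\Cc)}\le\abs\Cc^{4r}(32kr+1)(L+1)$, every call has
\begin{equation}\label{eq:size}
\ln\abs\Gc\le\lambda+k(4r+2)\lambda\le6rk\lambda<N/12 .
\end{equation}

A proposal is obtained by minimizing $\sum_hW_hz_h$ subject to $z_h\ge0$, $z_h+p_{u_l}\ge c_l$ and $\abs{p_i}\le2M$. We take an optimal vertex. Every constraint has at most two nonzero coefficients, each $\pm1$. So if the right sides lie in $2^{-d}\Z$, the vertex has coordinates in $2^{-d-1}\Z$. Dictionary elements are integers, and induction on the depth shows that all proposals have coordinates in $2^{-D}\Z$. The weights have $O(N)$ bits. Each program is therefore built and solved in time polynomial in $S$, $L$ and $e^N$, which gives the stated running time.

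\subsection{Proof of Theorem~\ref{thm:main}}

It remains to prove correctness. Fix a complete execution, including any corrupted answers. Every object below is chosen after this execution, so no independence between queries is needed.

\textbf{Weights and samples.} Consider a call of depth $d$ with history $p^1,\dots,p^d$. Its \emph{candidate thresholds} are $\tau_0$ and the numbers $\abs{b_i-p^j_i}$. There are at most $1+SD$ of them. For each one, define
\[
m_i(\tau)=\#\{j\le d:\ \abs{b_i-p^j_i}>\tau\},\qquad Z(\tau)=\sum_{i\in\St}\rho^{m_i(\tau)},\qquad w_i=\frac{\rho^{m_i(\tau)}}{Z(\tau)}\le\frac{\rho^d}S .
\]
If $d<D$, form a task from $w$ and the $N$ vectors $(\abs{b_i-p_i})_{i\in\St}$, where $p$ runs over the proposals of the call. Over all calls and candidate thresholds, the lists have total length at most $2KN^D(1+SD)$. By \eqref{eq:lambda}, Lemma~\ref{lem:sample} applies. Fix the sets $X_d$ and the samples that it provides. Put $Y_d=\{0\}\cup\{\pm i:i\in X_d\}$, so that $\abs{Y_d}\le k\rho^d$.

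\textbf{Thresholds.} We assign one candidate threshold to each call. Calls of depth zero receive $\tau_0$. Suppose a call of depth $d<D$ has threshold $\tau$, and let $I$ be the corresponding sample. The child created by a proposal $p$ receives
\begin{equation}\label{eq:child}
\tau'=\max\Big\{\tau,\ \max_{i\in I}\abs{b_i-p_i}\Big\}.
\end{equation}
The threshold of every call of depth $d$ has the following properties.
\begin{enumerate}
\item[(a)] $\tau\ge\tau_0$ and $Z(\tau)\le2^dS$.
\item[(b)] If $d<D$, then $\tau=b_{u_0}-a$ for some $u_0\in Y_d$ and some $a\in\{-\tau_0\}\cup\{\pm p_i^j:j\le d,\ i\in\St\}$.
\end{enumerate}
Both hold at depth zero, with $u_0=0$ and $a=-\tau_0$. Property (b) is preserved by \eqref{eq:child}, because $I\subseteq X_d$ and the sets $X_d$ are nested. For (a), raising the threshold does not increase any $m_i$. By \eqref{eq:net}, the states at which $p$ errs by more than $\tau'$ have $w$-mass at most $1/\rho$. So the child's sum is at most $(1+(\rho-1)/\rho)Z(\tau)\le2Z(\tau)$.

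A call \emph{succeeds} if its output $x$ satisfies $\norm{b-x}<\tau$, and \emph{fails} otherwise. Let $f_d$ be the number of failing calls of depth $d$.

\textbf{Calls of depth $D$.} By (a) and the choice of $D$, we have $\rho^{m_i(\tau)}\le2^DS<\rho^{D/2}$. So $m_i(\tau)<D/2$ for every state, and the median of the history is within $\tau$ of $b$. If the query is answered correctly, \eqref{eq:improve} shows that the call succeeds. Hence
\begin{equation}\label{eq:leaf}
f_D\le KN^D S^{-\delta}/576 .
\end{equation}

\textbf{Surprised calls.} Consider a call of depth $d<D$, with $\tau$, $I$, $u_0$ and $a$ as above. List the signed states $\pm i$, $i\in I$, as $u_1,\dots,u_k$, with repetitions if necessary. The call is \emph{surprised} if, for one of its proposals, some triple $(u_l,u_{l'},q_l-q_{l'})$ of Lemma~\ref{lem:short} is a surprise for the record at the start of the call.

Calls of the same depth do not overlap in time. When a call ends, all its numbers $q_l$ are in the record. All its signed states $u_0,\dots,u_k$ lie in $Y_d$. Choosing one surprise from each surprised call, Lemma~\ref{lem:surprise} shows that at most
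\begin{equation}\label{eq:surprised}
2(L+1)k\rho^d
\end{equation}
calls of depth $d$ are surprised.

\textbf{Calls that are not surprised.} We claim that such a call succeeds if it has at most $N/12$ failing children. Let $f$ be their number, and consider the true guess $h^*=((u_l,b_{u_l}-\tau))_{l=1}^k$. Its gap at a proposal $p$ is $\max_{i\in I}\abs{b_i-p_i}-\tau$.

Take a round whose child succeeds, with reply $x$ and threshold $\tau'$. If the gap is nonnegative, every leader $u$ satisfies
\[
b_u-p_u=\tau'>b_u-x_u ,
\]
so $x_u>p_u$. Thus $h^*$ does not lose, and it wins if its gap is positive. If its gap is not positive, then $\tau'=\tau$ and $\norm{b-x}<\tau$.

By Lemma~\ref{lem:short}, some $h\in\Gc$ has the same wins and losses as $h^*$ throughout the call. It has at most $f$ losses, so by Lemma~\ref{lem:learn} it has at most $2f+3\ln\abs\Gc$ wins. A reply with $\norm{b-x}\ge\tau$ comes from a failing child or from a winning round. By \eqref{eq:size}, the number of such replies is at most
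\[
3f+3\ln\abs\Gc<N/4+N/4 .
\]
More than half of the replies are at distance less than $\tau$ from $b$, and so is their median. This proves the claim.

\textbf{Conclusion.} A failing call of depth $d<D$ is either surprised or has more than $N/12$ failing children. By \eqref{eq:surprised},
\[
f_d\le2(L+1)k\rho^d+\frac{12}Nf_{d+1}.
\]
Since $N\ge24\rho$, unrolling this inequality and using \eqref{eq:ND} and \eqref{eq:leaf} gives
\[
f_0\le2(L+1)k\sum_{d\ge0}\Big(\frac{12\rho}N\Big)^d+\Big(\frac{12}N\Big)^Df_D\le4(L+1)k+\frac K4<\frac K2 .
\]
More than half of the top-level calls succeed, so their median $x$ satisfies $\norm{b-x}<\tau_0$. Proposition~\ref{prop:sign} completes the proof. \qed

\section{Lower Bound}

\subsection{Proof of Theorem~\ref{thm:lower}}

Write $S=2n$. In this proof the states themselves are named $\pm1,\dots,\pm n$, and the coordinates $i$ and $-i$ of a vector are independent. We write $\max x$ and $\min x$ for the largest and smallest coordinates of $x$.

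Put $c=\ln(4n)/n\in[1/n,1/2]$ and $\theta=1-c$. Then $\theta^n\le1/(4n)\le c/4$. Suppose the algorithm always makes at most $Q$ updates, where $Q<\ln(H/(24S))/(2c)$; the right side is the bound in the theorem. An algorithm without updates clearly fails, so we may assume that it makes exactly $Q\ge1$. Put $\eta=c\theta^Q/2$. As $\theta\ge e^{-2c}$, we have $\eta H\ge He^{-2cQ}/S>24$.

For an infinite sequence of signs $\sigma_1,\sigma_2,\dots$, define a vector $\beta$ by
\[
\beta_{\pm i}=\pm\sum_{j\ge0}\sigma_{i+jn}\theta^{i+jn},\qquad i=1,\dots,n .
\]
Then $\norm\beta\le2$. The adversary fixes $\sigma_m$ at the $m$th update. Let $\mathcal B_m$ be the set of vectors $\beta$ that agree with the first $m$ signs.

\textbf{The adversary.} Let $C(x)$ clip every coordinate of $x$ to $[x_1-4,x_1+4]$. This map commutes with adding constants and fixes every $\beta$. Given the $m$th query $v$, put $q^m=C(\gamma v)-\gamma v_1\one$, so that $\norm{q^m}\le4$. The adversary answers $y^m+\gamma v_1\one$, with $y^m$ chosen below.

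Call two pairs $(q,y)$ and $(q',y')$ \emph{compatible} if $\min(q-q')\le y_u-y'_u\le\max(q-q')$ for all $u$. After $m$ updates we maintain two conditions. The pairs $(q^t,y^t)$, $t\le m$, are mutually compatible. Each of them is also compatible with both $(\beta,\beta+\eta\one)$ and $(\beta,\beta-\eta\one)$, for every $\beta\in\mathcal B_m$.

Write $q=q^m$. These conditions require $y^m_u$ to be at least each of the numbers
\[
y^t_u+\min(q-q^t)\quad(t<m),\qquad\beta_u+\eta+\min(q-\beta)\quad(\beta\in\mathcal B_m),
\]
and at most each of the numbers
\[
y^t_u+\max(q-q^t)\quad(t<m),\qquad\beta'_u-\eta+\max(q-\beta')\quad(\beta'\in\mathcal B_m).
\]
It suffices to check that every lower bound is at most every upper bound. When at least one of the two comes from an earlier query, this follows from compatibility and the inequality $\max(x-x')\le\max(q-x')-\min(q-x)$. For the remaining case we need
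\begin{equation}\label{eq:need}
\max(q-\beta')-\min(q-\beta)\ge\norm{\beta-\beta'}+2\eta\qquad\text{for all }\beta,\beta'\in\mathcal B_m .
\end{equation}

Let $i\in\{1,\dots,n\}$ be congruent to $m$ modulo $n$. Let $z$ be the sum of the terms of $\beta_i$ with index less than $m$. Choose $\sigma_m$ so that $\sigma_m(q_i-q_{-i}-2z)\le0$, and put $u=\sigma_mi$. The left side of \eqref{eq:need} is at least
\[
(q_{-u}-\beta'_{-u})-(q_u-\beta_u)=\beta_u+\beta'_u-\sigma_m(q_i-q_{-i})\ge2\theta^m\,\frac{1-2\theta^n}{1-\theta^n}.
\]
On the other hand, $\norm{\beta-\beta'}\le2\theta^{m+1}/(1-\theta^n)$. The difference of these two bounds is at least $2\theta^m(c-2\theta^n)\ge c\theta^m\ge2\eta$. This proves \eqref{eq:need}, so $y^m$ exists. The bounds involving $\beta$ also give $\norm{y^m}\le8$.

\textbf{Two consistent models.} After $Q$ updates, define
\[
\Phi^-(x)_u=\max_{t\le Q}\big[y^t_u+\min(x-q^t)\big],\qquad
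\Phi^+(x)_u=\min_{t\le Q}\big[y^t_u+\max(x-q^t)\big],
\]
and $T^\pm v=\Phi^\pm(C(\gamma v))$. By compatibility, $\Phi^\pm(q^t)=y^t$, so both operators reproduce all the answers. For $\beta\in\mathcal B_Q$, the second condition gives $\Phi^+(\beta)\ge\beta+\eta\one$ and $\Phi^-(\beta)\le\beta-\eta\one$.

Each coordinate of $T^\pm v$ is built by finitely many maxima and minima from terms $R+\gamma v_j$ with $\abs R\le8+4+4=16$. By distributivity, it is a maximum of minima of such terms. Create one action for each minimum. Its uncertainty set is the convex hull of the pairs (move to $j$, reward $R$) that occur in that minimum. Duplicate actions so that all states have equally many. Then $T^\pm$ are the Bellman operators of two $(s,a)$-rectangular polytopic robust MDPs, with rewards in $[-16,16]$.

\textbf{Their values differ.} Let $v^\pm$ be the fixed points, and let $x=\beta/\gamma+(\eta H-4)\one$. Since $\norm\beta/\gamma\le4$,
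\[
T^+x\ge\beta+\big(\eta+\gamma(\eta H-4)\big)\one\ge x .
\]
By monotonicity, $v^+\ge x\ge(\eta H-8)\one>16\cdot\one$. In the same way, $v^-<-16\cdot\one$.

Finally, run this adversary on $16v$ for each query $v$ and divide its answers by $16$. This divides all rewards and values by $16$. We obtain two instances with rewards in $[-1,1]$ that the algorithm cannot distinguish, and whose optimal values differ by more than $2$ at every state. The algorithm fails on at least one of them. \qed

\end{document}
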